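\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathcal{R}}
\def\O{\mathcal{O}}
\def\A{\mathcal{A}}
\def\L{\mathcal{L}}
\def\DR{\mathbf{D}_\R}
\def\DO{\mathbf{D}_\O}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\bf When is co-design tractable in multi-hop control networks?\\
A dichotomy for networks with assignable gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Multi-hop Control Network, a SISO plant and a digital controller exchange data through two scheduled networks whose nodes forward linear combinations of what they receive. Smarra, D'Innocenzo and Di Benedetto posed the problem of choosing the controller and the link weights to minimize the quadratic error of a deadbeat step response, under overshoot and data rate bounds. Their sufficient conditions for convexity require either one delay per network or one free coefficient in the controller numerator. We consider their model with one data rate per node. For networks in which the gain of every delay can be assigned freely, we give sharp conditions that allow several delays and numerators of arbitrarily large degree together. When they hold, co-design reduces to a convex quadratic program. When they fail, feasibility is NP-hard, even with the networks, the unstable poles and the parity of the degree fixed. For arbitrary topologies, feasibility is complete for the existential theory of the reals, already with one free numerator coefficient. Finally, under our condition on the observability network, a shortest path can replace the search over controllability schedules of a given period, at the price of a larger controller order.
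\end{abstract}

\section{Introduction}

When a control loop is closed over a wireless multi-hop network, the network becomes part of the loop dynamics. Copies of a sample that follow different routes arrive in different frames. If the relays combine them linearly, the network acts as a filter, whose delays are set by the schedule and whose gains are set by the link weights. It is natural to design this filter together with the controller, and to ask when this can be done efficiently.

A formal model of Multi-hop Control Networks (MCNs) was given in \cite{Alur}, and weighted multi-path routing was added in \cite{Serra}. Smarra, D'Innocenzo and Di Benedetto \cite{SDD} formulated the co-design problem studied here. Other work on the co-design of control and routing concerns packet losses \cite{Demirel,Girolamo,Lossy}; see \cite{Park} for a survey. We know of no later result on the complexity of the problem of \cite{SDD}.

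Let $\DR$ and $\DO$ be the sets of path delays of the controllability and observability networks. Let $r$ be the number of unstable poles of the plant, and $s$ the degree of the free part of the controller numerator. In \cite{SDD}, co-design is written as a polynomial optimization problem. This class is NP-hard, but no hardness result is proved there for co-design itself. An exact convex reduction is stated in two cases: $|\DR|=|\DO|=1$ (Proposition 6), and $s=0$ with $|\DO|\ge r+1$ (Propositions 9 and 10). The second case concerns the model with one data rate per node. It rests on Lemma 8 of \cite{SDD}, according to which the gains of all delays can be assigned freely. We call a network with this property \emph{assignable}, and we will see that some networks do not have it.

In this paper we determine the boundary of tractability for assignable networks in that model (Theorem \ref{thMain}). If the unstable poles are real and positive, the conditions are the following:
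\begin{itemize}
\item $\DR$ consists of consecutive integers, and $s(|\DR|-1)$ is even;
\item $|\DO|=1$ or $|\DO|\ge r+1$.
\end{itemize}
For general poles, the second condition becomes the requirement that an explicit linear space be closed under multiplication. If both conditions hold, co-design reduces to a convex quadratic program. For \emph{every} fixed choice of assignable networks, unstable factor of the plant and parity of $s$ that violates one of them, feasibility is NP-hard. Without assignability, feasibility is $\exists\mathbb R$-complete even when $s=0$ and $|\DO|\ge r+1$ (Theorem \ref{thETR}). We also show how a larger controller order can replace the enumeration of controllability schedules used in \cite{SDD} (Proposition \ref{prSched}).

Several ingredients come from earlier work. The parity rule for factoring real polynomials is classical, and it plays the same role for cascades of filters in \cite{Kohn}. Our closure condition is analogous to quadratic invariance, whose necessity for convexity is studied in \cite{Lessard}. Lemma \ref{lemCurve} adapts the idea of Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui} that one concave square over a polytope can encode an NP-hard problem. A related link between nonconvexity and hardness appears in \cite{BJO}. Theorem \ref{thETR} starts from the problem ETR-INV of \cite{AAM}, which has also been used for static output feedback \cite{Liu}.

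Section \ref{secModel} recalls the model. Section \ref{secRate} describes the data rate constraints and introduces assignability. Section \ref{secCo} states the co-design problem and proves the results.

\section{Modeling of MCN}\label{secModel}

We use the model of \cite{SDD}, written in the delay variable $\lambda=z^{-1}$. A signal is identified with its power series in $\lambda$, and norms of polynomials and series are norms of their coefficient sequences. For $S\subset\mathbb N$, let $\langle S\rangle$ be the real span of $\{\lambda^i:i\in S\}$.

\begin{definition}
A \emph{network} of period $\Pi$ is an acyclic directed graph $(V,E)$ with a source and a sink, together with a schedule that assigns to each link $e$ a slot $\sigma(e)\in\{1,\dots,\Pi\}$. Unscheduled links, and links and nodes on no scheduled path from source to sink, are discarded. The \emph{delay} of a path $e_1,\dots,e_k$ is the number of frames it uses,
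\[
1+|\{i:\sigma(e_{i+1})\le\sigma(e_i)\}|.
\]
Let $\mathbf D$ be the set of delays of the paths from source to sink. Given weights $W:E\to\mathbb R$, the weight of a path is the product of the weights of its links. The \emph{transfer function} is $\sum_{i\in\mathbf D}\gamma(i)\lambda^i$, where $\gamma(i)$ is the total weight of the paths from source to sink with delay $i$.
\end{definition}

An MCN consists of a plant and two networks with the same period. The controllability network $\R$ leads from the controller to the actuator and has transfer function $g$. The observability network $\O$ leads from the sensor to the controller and has transfer function $h$. We write $\delta_\R,D_\R$ and $\delta_\O,D_\O$ for their smallest and largest delays, and we put
\[
w=D_\R-\delta_\R .
\]

The plant, sampled once per frame, is a reduced fraction of order $n$,
\[
P=\frac{B}{MA},\qquad B(0)=0,\quad M(0)=A(0)=1,
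\]
with $\deg B\le n$, $\deg A=r$ and $\deg M\le n-r$. The roots of the unstable factor $A$ lie in $|\lambda|\le1$, and those of the stable factor $M$ lie in $|\lambda|>1$.

\section{Data rate model and assignable networks}\label{secRate}

We adopt computational model 2 of \cite{SDD}, in which a node transmits the same weighted sum on all its outgoing links. For a node $v$ other than the sink, let $\alpha_v$ be the total weight of the paths from the source to $v$, with $\alpha_v=1$ at the source. For slot duration $\Delta$, quantization width $\delta_u$ and range $[-U_{max},U_{max}]$, the data rate of $v$ is
\[
R_v=\Delta^{-1}\left\lceil\log_2\left(\frac{2U_{max}}{\delta_u}\,\frac{|\alpha_v|}{\min_{v'}|\alpha_{v'}|}\right)\right\rceil .
\]
Upper bounds on the rates therefore take the form
\begin{equation}\label{eqRate}
0<|\alpha_v|\le\kappa_v|\alpha_{v'}|\qquad\text{for all nodes $v,v'$ other than the sink.}
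\end{equation}
We regard the constants $\kappa_v$ as part of the network. We assume $\kappa_v\ge1$, since otherwise \eqref{eqRate} has no solution. Then \eqref{eqRate} holds whenever all $\alpha_v$ equal $1$.

\begin{definition}
A network is \emph{assignable} if every element of $\langle\mathbf D\rangle$ is its transfer function for some weights satisfying \eqref{eqRate}.
\end{definition}

\begin{lemma}\label{lemAssign}
Suppose that one path from source to sink can be chosen for each delay so that, in the union of these paths, only the sink may have more than one incoming link. Then the network is assignable.
\end{lemma}
\begin{proof}
At each node other than the source and the sink, give weight $1$ to one incoming link and weight $0$ to the others. Use the link in the union if there is one. Then all $\alpha_v$ equal $1$. Each chosen path is determined by its last link. Give weight $\gamma(i)$ to the last link of the path of delay $i$, and weight $0$ to the remaining links into the sink.
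\end{proof}

The hypothesis holds if paths with different delays never merge before the sink, which is the condition of \cite[Lemma 5]{SDD}. It is weaker than that condition, since it concerns only one path per delay. The next example shows that some hypothesis is needed.

\begin{example}\label{exSeries}
Let $\Pi=1$, so that the delay of a path is its number of links. The network $\mathcal S_k$ has two stages. The source is joined to a node $v^*$ by internally disjoint paths with $1+i$ links, $0\le i\le k$. The node $v^*$ is joined to the sink by internally disjoint paths with $1+(k+1)j$ links, $0\le j\le k$. If these paths have weights $x_i$ and $x'_j$, then
\begin{equation}\label{eqRankOne}
\gamma\big(2+i+(k+1)j\big)=x_ix'_j .
\end{equation}
For $k=1$ we obtain $\mathbf D=\{2,3,4,5\}$ and $\gamma(2)\gamma(5)=\gamma(3)\gamma(4)$. Thus $\mathcal S_1$ is not assignable, and \cite[Lemma 8]{SDD} does not hold for all topologies.
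\end{example}

\section{Co-design optimization problem}\label{secCo}

\subsection{Co-design of controller and weights for a given schedule}

As in \cite{SDD}, the controller cancels the stable poles and contains an integrator:
\[
C=\frac{M\,d}{(1-\lambda)\,c},\qquad \deg d\le s,\quad c(0)=1,\quad \deg c\le s+n-r+D_\R+D_\O-1 .
\]
The case called $|\mathbf d|=1$ in \cite{SDD} is $s=0$. Put
\[
F=(1-\lambda)A,\qquad q=dg .
\]
The closed loop is deadbeat when $Fc+Bqh=1$. For a unit step reference, the tracking error and the plant input are then
\begin{equation}\label{eqSignals}
e=\frac{Bq-1}{1-\lambda},\qquad u=\frac{MAq}{1-\lambda}.
\end{equation}
The error vanishes after finitely many steps exactly when $B(1)q(1)=1$.

\begin{problem}\label{prob}
Given the plant, the two networks, the degree $s$ and bounds $\overline O_y,\overline O_u$, choose $c$, $d$ and the weights to minimize $\|e\|_2^2$ subject to:
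\begin{enumerate}
\item $Fc+Bqh=1$ and $B(1)q(1)=1$;
\item $\|e\|_\infty\le\overline O_y$ and $\|u\|_\infty\le\overline O_u$;
\item the rate bounds \eqref{eqRate} in both networks.
\end{enumerate}
\end{problem}

In complexity statements all data are rational, polynomials are given by their full coefficient lists, and $s$ is written in unary.

The polynomial $c$ can be eliminated. If $F$ divides $1-Bqh$, the quotient has constant term $1$ and satisfies the degree bound on $c$. Hence constraint 1 amounts to
\begin{equation}\label{eqCong}
Bqh\equiv1\pmod F,\qquad B(1)q(1)=1 .
\end{equation}

The following example shows why degrees $s>0$ matter.

\begin{example}\label{exInt}
Take the sampled double integrator, $B=\lambda(1+\lambda)/2$, $A=(1-\lambda)^2$, $M=1$. Let the networks be assignable, with $\DR=\{1,2\}$ and $\DO=\{1,2,3\}$. Let $\overline O_y\ge1$ and let $s$ be even. Here $u=(1-\lambda)q$, so the coefficient of $\lambda^i$ in $q$ is at most $\overline O_u\min(i,s+3-i)$ for $1\le i\le s+2$. Since $q(1)=1$, feasibility requires
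\[
\overline O_u\ge\frac{4}{(s+2)(s+4)} .
\]
Conversely, under this inequality the polynomial $q$ with $q(1)=1$ and coefficients proportional to $\min(i,s+3-i)$ is feasible, by Proposition \ref{prConvex} below. So $s=0$ admits no design when $\overline O_u<1/2$, while a large even $s$ meets any positive bound.
\end{example}

Let $\A=\mathbb R[\lambda]/(F)$. This algebra has dimension $r+1$, and $\lambda$ is invertible in it because $F(0)=1$. Since $F(1)=0$, its elements can be evaluated at $1$. Let $\L\subseteq\A$ be the image of $\langle\DO-\delta_\O\rangle$, and note that $1\in\L$. Our two conditions are:
\begin{description}
\item[(R)] $\DR$ consists of consecutive integers, and $sw$ is even;
\item[(O)] $\L$ is closed under multiplication.
\end{description}
Condition (O) can be tested by linear algebra, and it often reduces to a count.

\begin{lemma}\label{lemO}
Condition (O) holds if $|\DO|=1$, or if $\DO$ contains $r+1$ consecutive integers. If all unstable poles are real and positive, then (O) holds if and only if $|\DO|=1$ or $|\DO|\ge r+1$, and in the latter case $\L=\A$.
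\end{lemma}
\begin{proof}
In the first two cases $\L=\mathbb R$ and $\L=\A$, respectively. Now let all $r+1$ roots of $F$ be positive. By Descartes' rule of signs, a nonzero polynomial with at most $r+1$ terms has at most $r$ positive roots, counted with multiplicity. So any $r+1$ distinct monomials form a basis of $\A$, and $|\DO|\ge r+1$ gives $\L=\A$. Conversely, if $|\DO|\ge2$ and (O) holds, then $\L$ contains $1,\lambda^j,\dots,\lambda^{rj}$ for some $j\ge1$. Hence $|\DO|\ge\dim\L=r+1$.
\end{proof}

\begin{theorem}\label{thMain}
Consider Problem \ref{prob} with both networks assignable.
\begin{description}
\item[(a)] Suppose that (O) holds, and that either (R) holds or $s=0$. Then the problem reduces to a strictly convex quadratic program. Its feasibility, its exact infimum, and whether the infimum is attained can be determined in polynomial time, with all data part of the input.
\item[(b)] Fix any two assignable networks, any rational unstable factor $A$, and the parity of $s$. If (R) or (O) fails, then deciding feasibility is NP-hard, the input being $B$, $M$, $\overline O_y$, $\overline O_u$ and a degree $s$ of the fixed parity.
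\end{description}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, a family fixed as in (b) is solvable in polynomial time if and only if (R) and (O) hold. Part (a) is Proposition \ref{prConvex}, and part (b) consists of Propositions \ref{prO} and \ref{prR}.

\begin{proposition}\label{prConvex}
Under the hypotheses of Theorem \ref{thMain}(a), let $Q$ be the set of all $q\in\langle\DR+\{0,\dots,s\}\rangle$ such that
\[
B(1)q(1)=1,\qquad (\lambda^{\delta_\O}Bq \bmod F)\in\L,\qquad \|e\|_\infty\le\overline O_y,\qquad\|u\|_\infty\le\overline O_u,
\]
with $e,u$ given by \eqref{eqSignals}. Then:
\begin{description}
\item[(i)] $Q$ is a polytope, and $\|e\|_2^2$ is a strictly convex quadratic function on it;
\item[(ii)] a polynomial $q$ comes from a feasible design if and only if $q\in Q$ and $\gcd(Bq,F)=1$;
\item[(iii)] if Problem \ref{prob} is feasible, its infimum is $\min_Q\|e\|_2^2$, and it is attained if and only if the minimizer $q^*$ satisfies $\gcd(Bq^*,F)=1$;
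\item[(iv)] feasibility can be decided, and $q^*$ computed, in polynomial time.
\end{description}
\end{proposition}
\begin{proof}
(i) On the set where $B(1)q(1)=1$, the map $q\mapsto e$ is affine and injective, with values in polynomials of bounded degree. The coefficients of $u$ are linear in $q$ and constant after a fixed index. This gives the claim.

(ii) We first show that the products $dg$ fill $\langle\DR+\{0,\dots,s\}\rangle$. For $s=0$ this is assignability. Under (R) we must write a given $p$ of degree at most $s+w$ as a product of real polynomials of degrees at most $s$ and $w$. Let $k\in\{s,w\}$ be even. If $\deg p\le k$, take the factors $p$ and $1$. Otherwise $p$ has a real divisor of degree exactly $k$, formed from quadratic factors and pairs of linear factors. The cofactor has degree at most $s+w-k$.

Next, as $h$ ranges over $\langle\DO\rangle$, the residue of $\lambda^{-\delta_\O}h$ ranges over $\L$. So the congruence in \eqref{eqCong} is solvable exactly when $\lambda^{\delta_\O}Bq$ is a unit of $\A$ whose inverse lies in $\L$. In a finite-dimensional algebra, the inverse of a unit is a polynomial in that unit. By (O), a unit therefore lies in $\L$ if and only if its inverse does. Finally, constraint 3 can be met by assignability.

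(iii), (iv) The delay sets are found by dynamic programming. By linear programming we either find that $Q$ is empty or compute $q_0,\dots,q_k\in Q$ that span its affine hull. If $Bq_0,\dots,Bq_k$ and $F$ have a common root, then there is no feasible design, by (ii).

Otherwise, for each root $\lambda_0$ of $F$, the polynomial $\sum_i\tau^i(Bq_i)(\lambda_0)$ in $\tau$ is nonzero. So for some $\tau\in\{1,\dots,k(r+1)+1\}$ the point $q'=\sum_i\tau^iq_i/\sum_i\tau^i$ is feasible. On the segment from $q^*$ to $q'$, each root of $F$ excludes at most one point. Hence $q^*$ is a limit of feasible points, and (iii) follows from the uniqueness of the minimizer. Convex quadratic programs with rational data are solvable exactly in polynomial time \cite{KTK}.
\end{proof}

Given a feasible $q$, one obtains $d$ and $g$ by factoring a univariate polynomial, $h$ from a linear system, and $c$ by division. For the networks of Lemma \ref{lemAssign} the weights are then explicit.

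We turn to hardness. The first step is to show that the output overshoot bound can impose a prescribed polytope on $q$, while the residue of $B$ modulo $F$ is prescribed independently.

\begin{lemma}\label{lemPlant}
Fix a rational unstable factor $A$. Let $X$ be a polytope of polynomials $p=\sum_{i=0}^Np_i\lambda^i$, given by rational inequalities. Let $\mu\in(0,1]$ be rational, and suppose that every $p\in X$ satisfies
\[
p(1)=1,\qquad p_i\ge0\ \text{ for all }i,\qquad p_0,p_N\ge\mu .
\]
Let $\beta$ be a rational unit of $\A$ with $\beta(1)=1$. In polynomial time one can compute a plant $B/(MA)$ with $B\equiv\beta\pmod F$, and bounds $\overline O_y,\overline O_u$, with the following property. For every $\delta\ge0$ and every $p$ with $\deg p\le N$ and $p(1)=1$, the polynomial $q=\lambda^\delta p$ satisfies constraint 2 if and only if $p\in X$.
\end{lemma}
\begin{proof}
Using $p(1)=1$, make the inequalities homogeneous and rescale them, so that
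\[
X=\{p:\ p(1)=1,\ a_j\cdot p\le0,\ j=1,\dots,J\},\qquad\|a_j\|_\infty\le\mu,\quad J\ge1 .
\]
Let $B_0\equiv\beta$ have degree at most $r+1$ and $B_0(0)=0$. Put $H=1+\|B_0\|_1$ and $K=(2N+1)J$, and define
\[
T_j=\sum_{i=0}^N(H+a_{j,i})\lambda^{N-i},\qquad T=\sum_{j=1}^J\lambda^{(2N+1)(j-1)}T_j .
\]
Let $\lambda_1,\dots,\lambda_r$ be the roots of $A$. Let $\Psi(x)$ be $\prod_i(x-\lambda_i^K)$, scaled so that $\|\Psi\|_\infty=1$. Up to scaling, this is the characteristic polynomial of the $K$-th power of a companion matrix of $A$. So it is rational and computable in polynomial time. Moreover $A$ divides $\Psi(\lambda^K)$. Set
\[
B=B_0+(1-\lambda)\lambda^{N+r+1}\Psi(\lambda^K)\,T .
\]
Then $B\equiv\beta\pmod F$, and in particular $B$ is coprime with $A$. Let $n=\deg B$ and $M=(1-\lambda/i_0)^{n-r}$, where $i_0\ge2$ is the least integer with $B(i_0)\ne0$. Take $\overline O_y=H$ and $\overline O_u=\|MA\|_1$.

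For $q=\lambda^\delta p$ we have
\begin{equation}\label{eqBlocks}
e=\frac{B_0q-1}{1-\lambda}+\lambda^{\delta+N+r+1}\,\Psi(\lambda^K)\,Tp .
\end{equation}
The first term has degree at most $\delta+N+r$, so the two terms have disjoint supports. Since $\deg T_jp\le2N$ and $\deg Tp<K$, the second term consists of disjoint scaled copies of the polynomials $T_jp$. Its sup norm is therefore $\max_j\|T_jp\|_\infty$.

The coefficient of $\lambda^N$ in $T_jp$ is $H+a_j\cdot p$. Hence $\|e\|_\infty\le H$ implies $p\in X$.

Conversely, let $p\in X$. All coefficients of $T_jp$ are nonnegative, and that of $\lambda^N$ is at most $H$. Every other coefficient is a sum that omits $p_0$ or $p_N$, so it is at most $(H+\mu)(1-\mu)\le H$. The first term of \eqref{eqBlocks} has sup norm at most $1+\|B_0\|_1\|p\|_1=H$. Finally, the coefficients of $q/(1-\lambda)$ lie in $[0,1]$, so $\|u\|_\infty\le\|MA\|_1$.
\end{proof}

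\begin{remark}
The stable poles of this plant lie at $z=1/i_0>0$. If $A$ has no negative real root, the plant is thus the zero-order-hold discretization of a continuous-time system of the same order.
\end{remark}

The second step is a variant of the constructions in \cite{PV,Matsui}. We need a version that tolerates small perturbations, so we include a proof. A \emph{formula} is an instance of 3-SAT with three literals per clause.

\begin{lemma}\label{lemCurve}
Fix an analytic map $\varphi$ from a neighborhood of $0\in\mathbb R^\nu$ to $\mathbb R^m$, with $\varphi(0)=0$ and with $\varphi'(0)$ rational and onto. Suppose that
\begin{equation}\label{eqCurved}
\varphi(\tau a)=\tau^2b+O(\tau^3)
\end{equation}
for some rational vectors $a$ and $b\neq0$. From a formula one can compute a rational polytope $Z\subseteq[-1,1]^\ell$. Given also a rational $\varepsilon_0>0$, one can compute a rational $\theta>0$ and a rational affine map $\xi:Z\to\mathbb R^\nu$ with $\|\xi\|_\infty\le\varepsilon_0$. Both computations take polynomial time, and every continuous $\psi:Z\to\mathbb R^m$ with $\|\psi-\varphi\circ\xi\|_\infty\le\theta$ satisfies:
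\begin{description}
\item[(i)] $\psi$ has a zero if and only if the formula is satisfiable;
\item[(ii)] if $m=1$, $b<0$ and the formula is unsatisfiable, then $\psi>0$ on $Z$.
\end{description}
\end{lemma}
\begin{proof}
Let the formula have $k$ variables. For $x,v\in[0,1]^k$ define linear forms by $t_k=y_k=0$ and
\[
t_{i-1}=\frac{x_i+t_i}{5},\qquad y_{i-1}=\frac{x_i+2v_i+y_i}{25} .
\]
Then $t_i\in[0,1/4]$ and $y_i\in[0,1/8]$. Let $Z_0\subseteq[0,1]^{2k}$ be defined by the inequalities $v_i\ge t_i-(1-x_i)/4$, and by requiring that the literals $x_i$ or $1-x_i$ of each clause sum to at least $1$.

On $Z_0$ we have $v_i\ge x_iv_i\ge x_it_i-x_i(1-x_i)/4$. Therefore
\[
25(y_{i-1}-t_{i-1}^2)=x_i(1-x_i)+2(v_i-x_it_i)+y_i-t_i^2\ \ge\ \tfrac12x_i(1-x_i)+y_i-t_i^2 ,
\]
and so $y_0-t_0^2\ge\frac12\sum_i25^{-i}x_i(1-x_i)$. Put $\eta=25^{-k}/18$, $t=t_0$ and $y=y_0-\eta$. Then $y-t^2\ge\eta$ at every point of $Z_0$ where some $x_i\in[1/3,2/3]$. One such point has all $x_i=1/2$ and all $v_i=1$.

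If no $x_i$ lies in $[1/3,2/3]$, then each clause has a literal larger than $2/3$, and rounding $x$ satisfies the formula. So for an unsatisfiable formula, $y-t^2\ge\eta$ on all of $Z_0$. On the other hand, a satisfying assignment $x$, with $v_i=x_it_i$, gives a point of $Z_0$ where $y-t^2=-\eta$.

Choose rational $a_1,\dots,a_m$ such that $\varphi'(0)a_1=-b$ and the vectors $\varphi'(0)a_i$ form a basis of $\mathbb R^m$. Let $Z=Z_0\times[-1,1]^{m-1}$, with last coordinates $\omega_2,\dots,\omega_m$. Set
\[
\xi=\varepsilon t\,a+\varepsilon^2\Big(y\,a_1+\sum_{i\ge2}\omega_ia_i\Big),\qquad\theta=\varepsilon^3 .
\]
By Taylor's formula and \eqref{eqCurved}, the coordinates of $\varepsilon^{-2}\psi$ in that basis are
\[
(y-t^2,\ \omega_2,\dots,\omega_m)+O(\varepsilon),
\]
with a constant independent of the formula. Take $\varepsilon$ to be a small fixed multiple of $\min(\eta,\varepsilon_0)$, so that the error is less than $\eta$ and $\|\xi\|_\infty\le\varepsilon_0$.

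If the formula is unsatisfiable, the first coordinate is positive everywhere. This gives (ii) and one direction of (i). If it is satisfiable, let $I\subseteq Z_0$ be a segment joining a point with $y-t^2=-\eta$ to a point with $y-t^2\ge\eta$. On the box $I\times[-1,1]^{m-1}$, the $i$-th coordinate of $\psi$ has opposite signs on the $i$-th pair of opposite faces. By the Poincar\'e--Miranda theorem, $\psi$ has a zero.
\end{proof}

In both applications below, $X$ is the image of $Z$ under an injective affine map. Inequalities for $X$ are then obtained from those for $Z$ by linear algebra.

\begin{proposition}\label{prO}
In the setting of Theorem \ref{thMain}(b), feasibility is NP-hard if (O) fails.
\end{proposition}
\begin{proof}
Let $\A_0=\{\xi\in\A:\xi(1)=0\}$ and $\L_0=\L\cap\A_0$, so that $\L=\mathbb R\oplus\L_0$. If $\L_0$ were closed under squaring, it would be closed under products by polarization, and (O) would hold. Hence there is $a\in\L_0$ with $a^2\notin\L_0$. By density we may take $a$ rational. Let $\Lambda:\A_0\to\mathbb R^m$ be a rational linear surjection with kernel $\L_0$, and define
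\[
\varphi(\xi)=\Lambda\big((1+\xi)^{-1}-1\big)
\]
for small $\xi\in\A_0$. Then $\varphi'(0)=-\Lambda$ and $\varphi(\tau a)=\tau^2\Lambda(a^2)+O(\tau^3)$, so Lemma \ref{lemCurve} applies.

Given a formula, compute $Z\subseteq[-1,1]^\ell$, and take the least $s\ge\ell+r+1$ of the required parity. The polynomials
\[
d^\circ=\Big(\frac{2+\lambda}{3}\Big)^s,\qquad g^\circ=\frac{2+\lambda^w}{3}
\]
have no roots in the closed unit disc, so they are units of $\A$. For $\zeta\in Z$ put
\[
d_\zeta=d^\circ+\big(d^\circ\xi(\zeta)\bmod F\big)+\varepsilon F\sum_{i=1}^\ell\zeta_i\lambda^i .
\]
Then $\deg d_\zeta\le s$ and $d_\zeta(1)=1$. The map $\zeta\mapsto d_\zeta$ is injective, since the quotient of $d_\zeta-d^\circ$ by $F$ determines $\zeta$. Choose $\varepsilon_0,\varepsilon>0$ of polynomial bit size, so small that all $s+1$ coefficients of $d_\zeta$ are at least $3^{-s}/2$. Apply Lemma \ref{lemPlant} with
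\[
X=\{g^\circ d_\zeta:\zeta\in Z\},\qquad N=s+w,\qquad\mu=3^{-s-1}/2,\qquad\beta=(\lambda^{\delta_\R+\delta_\O}g^\circ d^\circ)^{-1} .
\]

Since $B(1)=1$, every feasible design has $q=\lambda^{\delta_\R}p$ with $\deg p\le N$ and $p(1)=1$. Thus $q=\lambda^{\delta_\R}g^\circ d_\zeta$ for some $\zeta\in Z$. Conversely, each such $q$ satisfies constraint 2, and it is realized by $g=\lambda^{\delta_\R}g^\circ$ and $d=d_\zeta$. For this $q$ we have $\lambda^{\delta_\O}Bq\equiv1+\xi(\zeta)$. So \eqref{eqCong} has a solution $h\in\langle\DO\rangle$ if and only if $(1+\xi(\zeta))^{-1}\in\L$, that is, $\varphi(\xi(\zeta))=0$. By Lemma \ref{lemCurve}, the instance is feasible if and only if the formula is satisfiable.
\end{proof}

\begin{proposition}\label{prR}
In the setting of Theorem \ref{thMain}(b), feasibility is NP-hard if (R) fails.
\end{proposition}
\begin{proof}
Let $S=\DR-\delta_\R$, which contains $0$ and $w$. There are two cases. In the \emph{gap case}, some $j$ with $0<j<w$ is missing from $S$. In the \emph{odd case}, $S=\{0,\dots,w\}$ and both $w$ and $s$ are odd.

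Say that a polynomial \emph{splits} if it has a divisor of degree exactly $w$ in $\langle S\rangle$. If $\deg p=s+w$, then $\lambda^{\delta_\R}p$ is a product $dg$ with $\deg d\le s$ and $g\in\langle\DR\rangle$ if and only if $p$ splits. We construct a polytope of polynomials that contains a splitting one exactly when a given formula is satisfiable.

\emph{Step 1: a fixed base polynomial.} Let $\pi$ and $\pi_1$ be monic rational polynomials of degrees $2$ and $1$, close to $\lambda^2+\lambda+9$ and $\lambda+3$. Their coefficients are positive, their roots have modulus greater than $2$, and $\pi$ has no real root. We define $f^\circ$, $v^\circ$ and a polynomial map $\Gamma$ on monic polynomials of degree $\deg f^\circ$.
\begin{itemize}
\item In the odd case, $f^\circ=(\lambda+2)^2$, $v^\circ=\pi^{r+2}$, and $\Gamma(f)$ is the minimum of $f$ on $\mathbb R$.
\item In the gap case, $f^\circ=\lambda^w+2$ and $v^\circ=\pi^{w+r}\pi_1^{\,s\bmod2}$, and $\Gamma(f)$ is the vector of coefficients of $f$ with exponents in $\{0,\dots,w\}\setminus S$.
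\end{itemize}
In both cases $\Gamma(f^\circ)=0$ and $\Gamma'(f^\circ)$ is onto. The polynomials $f^\circ,v^\circ,F$ are pairwise coprime, and $\deg v^\circ>\deg f^\circ+r$. The product $p^\circ=f^\circ v^\circ$ has positive coefficients, and its degree has the parity of $s+w$.

In the gap case we also require:
\begin{quote}
$(*)$ Among the monic real divisors of degree $w$ of $f^\circ\pi^w\pi_1$, only $f^\circ$ has zero coefficient at $\lambda^j$.
\end{quote}
Every other such divisor has the form $f_-\pi^i\pi_1^{i'}$, where $f^\circ=f_-f_+$ and $k:=\deg f_+=2i+i'\ge1$. Its coefficient at $\lambda^j$ is a polynomial in the coefficients of $\pi$ and $\pi_1$. Suppose that this polynomial were identically zero. Substituting $\pi=(\lambda+x)^2$ and $\pi_1=\lambda+x$, and comparing powers of $x$, shows that $f_-$ has no terms with exponents $j-k,\dots,j$. Let $f_{\rm low}$ be the part of $f_-$ with exponents below $j-k$. Comparing the terms of degree at most $j$ in $f_-f_+=\lambda^w+2$ gives $f_{\rm low}f_+=2$. This is impossible, as $\deg f_+\ge1$. So $(*)$ only excludes the zeros of finitely many nonzero polynomials, and we can choose $\pi,\pi_1$ to satisfy it.

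\emph{Step 2: the map $\varphi$.} Let $\mathcal W$ be the space of multiples of $F$ of degree less than $\deg p^\circ$. Since $f^\circ$ and $v^\circ$ are coprime, the implicit function theorem gives, for small $\xi\in\mathcal W$, a factorization $p^\circ+\xi=f(\xi)v(\xi)$ into monic polynomials near $f^\circ$ and $v^\circ$ that depend analytically on $\xi$. Put $\varphi(\xi)=\Gamma(f(\xi))$.

Let $f_1$ be any polynomial of degree less than $\deg f^\circ$. By the Chinese remainder theorem there is $v_1$, of degree at most $\deg f^\circ+r$ and with any prescribed residue modulo $f^\circ$, such that
\[
a=f_1v^\circ+f^\circ v_1\in\mathcal W .
\]
Expanding $p^\circ+\tau a=f(\tau a)v(\tau a)$ in powers of $\tau$ gives
\[
f(\tau a)=f^\circ+\tau f_1+\tau^2f_2+O(\tau^3),\qquad f_2v^\circ\equiv-f_1v_1\pmod{f^\circ},
\]
with $\deg f_2<\deg f^\circ$. As $f_1$ is arbitrary, the rational map $\varphi'(0)$ is onto.

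In the odd case take $f_1=2(\lambda+2)$ and $v_1\equiv0\pmod{f^\circ}$. Then $f_2=0$ and $\varphi(\tau a)=-\tau^2+O(\tau^3)$. In the gap case take $f_1=1$ and $v_1\equiv-\lambda^jv^\circ\pmod{f^\circ}$. Then $f_2=\lambda^j$, and \eqref{eqCurved} holds with $b$ a coordinate vector. So Lemma \ref{lemCurve} applies in both cases.

\emph{Step 3: the polytope.} Fix small disjoint discs of equal radius around the distinct roots of $p^\circ$. In the gap case take them so small that moving the roots of any divisor in $(*)$, other than $f^\circ$, within their discs keeps its coefficient at $\lambda^j$ nonzero. Fix $\varepsilon_0$ so small that, for $\|\xi\|_\infty\le\varepsilon_0$, Step 2 applies, the roots of $f(\xi)$ and $v(\xi)$ move by less than half the radius, and the coefficients of $p^\circ+\xi$ exceed a positive constant.

Given a formula, compute $Z$, $\xi$ and $\theta$. Let $k=\ell+r+w+1$ and
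\[
p_\zeta=\pi^k\big(p^\circ+\xi(\zeta)\big)+\varepsilon F\sum_{i=1}^\ell\zeta_i\lambda^i,\qquad\zeta\in Z .
\]
These polynomials are monic of degree $N=2k+\deg p^\circ$. We set $s=N-w$, which has the required parity. Modulo $F$, they all equal the unit $\pi^kp^\circ$. The map $\zeta\mapsto p_\zeta$ is injective, since the remainder modulo $\pi^k$ determines $\zeta$.

To choose $\varepsilon$ we use Ostrowski's bound \cite[Appendix A]{Ost}. If two monic polynomials of degree $N$ have coefficients of modulus at most $C_0\ge1$ that differ by at most $\varepsilon'$, then their roots can be paired at distance at most $8NC_0(\varepsilon')^{1/N}$. Here $C_0=2^{O(N)}$. So for any $\varepsilon_1>0$, a value of $\varepsilon$ with bit size polynomial in $N$ and $\log(1/\varepsilon_1)$ pairs the roots of $p_\zeta$ with those of $\pi^k(p^\circ+\xi(\zeta))$ within $\varepsilon_1$.

For $\varepsilon_1$ less than half the radius, all roots of $p_\zeta$ lie in the discs, and each disc contains as many roots of $p_\zeta$ as of $\pi^kp^\circ$. The roots in the discs belonging to $f^\circ$ define a monic real factor $f_\zeta$. It is continuous in $\zeta$ and, having fixed degree, lies within $O(\varepsilon_1)$ of $f(\xi(\zeta))$. Take $\varepsilon_1$ to be a small fixed multiple of $\theta$. Then $\psi(\zeta)=\Gamma(f_\zeta)$ is within $\theta$ of $\varphi(\xi(\zeta))$. The coefficients of $\pi^k(p^\circ+\xi(\zeta))$ are at least $2^{-O(N)}$. We decrease $\varepsilon$, keeping polynomial bit size, so that the same holds for $p_\zeta$.

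\emph{Step 4: which $p_\zeta$ split.} In the odd case, a real divisor of degree $w$ has a real root. Conversely, if $p_\zeta$ has a real linear factor, the cofactor has a real divisor of the even degree $w-1$, so $p_\zeta$ splits. Only $f_\zeta$ can contribute a real root. Hence $p_\zeta$ splits if and only if $\psi(\zeta)\le0$.

In the gap case, consider a monic divisor of $p_\zeta$ of degree $w$ in $\langle S\rangle$. Replacing each of its roots by the center of its disc gives a real divisor of $f^\circ\pi^w\pi_1$. By $(*)$ and the choice of the discs, this is $f^\circ$. The original divisor is therefore $f_\zeta$. Hence $p_\zeta$ splits if and only if $\psi(\zeta)=0$.

In both cases, Lemma \ref{lemCurve} shows that some $p_\zeta$ splits if and only if the formula is satisfiable.

\emph{Step 5: the plant.} The value $p_\zeta(1)$ does not depend on $\zeta$, and it is positive and at most $2^{O(N)}$. Apply Lemma \ref{lemPlant} to $X=\{p_\zeta/p_\zeta(1):\zeta\in Z\}$, with $\mu=2^{-O(N)}$. Take for $\beta$ the inverse of the common residue of $\lambda^{\delta_\R+\delta_\O}p$, $p\in X$. A feasible design has $q=\lambda^{\delta_\R}p$ with $p\in X$, and $p$ splits. Conversely, a splitting $p\in X$ provides $d$ and $g$ that satisfy constraint 2, and $h=\lambda^{\delta_\O}$ satisfies \eqref{eqCong}. So the instance is feasible if and only if the formula is satisfiable.
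\end{proof}

This completes the proof of Theorem \ref{thMain}.

\begin{example}
Let $\R$ consist of two disjoint paths with delays $1$ and $2$, and let $\O$ be a single link. Co-design is solvable in polynomial time over the even degrees $s$, and it is NP-hard over the odd ones.
\end{example}

\begin{example}
Let the unstable poles be $z=-1\pm\mathrm i$, so that $A=1+2\lambda+2\lambda^2$ and $F=1+\lambda-2\lambda^3$. For $\DO=\{1,2,4\}$, the space $\L$ is spanned by $1$ and $\lambda$, and it does not contain $\lambda^2$. Thus (O) fails although $|\DO|=r+1$. For complex poles, counting the delays is not enough.
\end{example}

We now drop assignability. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. The problem ETR-INV asks whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[1/2,2]^k$. It is $\exists\mathbb R$-complete \cite{AAM}.

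\begin{theorem}\label{thETR}
With the networks part of the input, feasibility of Problem \ref{prob} is $\exists\mathbb R$-complete. This remains true when $s=0$, the plant is stable, $\O$ is a single link (so that $|\DO|=r+1$), and (R) and (O) hold.
\end{theorem}
\begin{proof}
For membership, introduce a variable for each link and each $i\le|V|$, equal to the total weight of the paths of delay $i$ that start at the source and end with that link. These variables and the weights are related by quadratic recursions. In terms of them, all constraints form a system of polynomial size.

For hardness, take an instance of ETR-INV with $k$ variables. Let $A=1$ and $s=0$, let $\O$ be a single link, and let $\R$ be the network $\mathcal S_k$ of Example \ref{exSeries}. Conditions (R) and (O) hold. Put $N=(k+1)^2-1$, and write $p_{ij}$ for the coefficient of $\lambda^{i+(k+1)j}$ in $p$, $0\le i,j\le k$. Define $X$ by
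\[
p(1)=1,\qquad \tfrac14p_{00}\le p_{ij}\le4p_{00},\qquad\tfrac12p_{00}\le p_{i0}=p_{0i}\le2p_{00},
\]
together with $p_{i0}=p_{00}$, $p_{i0}+p_{j0}=p_{l0}$ or $p_{ij}=p_{00}$ for each equation of the respective form. On $X$ all coefficients are at least $1/(16(N+1))$. Apply Lemma \ref{lemPlant} with $\beta=1$.

A feasible design has $q=\lambda^2p$ with $p\in X$. By \eqref{eqRankOne}, $p_{ij}p_{00}=p_{i0}p_{0j}$. So $x_i=p_{i0}/p_{00}$ solves the system.

Conversely, given a solution, put $x_0=1$. In both stages of $\mathcal S_k$, give weight $x_i/\sum_jx_j$ to the last link of the $i$-th path, and weight $1$ to all other links. Then all $\alpha_v$ equal $1$, and $g=\lambda^2p$ with $p\in X$. The choices $d=1$ and $h=\lambda$ complete a feasible design.
\end{proof}

In particular, optimizing over the gains $\gamma$ as if they were free, as in \cite[Propositions 9 and 10]{SDD}, is not valid for all topologies. For a concrete instance, take $\R=\mathcal S_1$ and $X=\{(2+\lambda+\lambda^2+2\lambda^3)/6\}$ in the construction above. The program in the gains is feasible, but no weights realize its solution.

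\subsection{Scheduling design}

In \cite{SDD}, the schedule is optimized by solving Problem \ref{prob} for each of exponentially many candidates. With $s$ fixed, the joint problem is $\exists\mathbb R$-hard. Indeed, the instances of Theorem \ref{thETR} have $\Pi=1$, so a schedule can only drop links, and this preserves \eqref{eqRankOne}. The difficulty on the controllability side disappears if $s$ may grow.

Fix the period $\Pi$ and the controllability graph $(V_\R,E_\R)$, and take a shortest path from the controller to the actuator, with $k$ links. Let $\sigma_\R^*$ assign its successive links to the slots $1,2,\dots,\Pi,1,2,\dots$, and schedule no other link. Its only delay is $\delta^*=\lceil k/\Pi\rceil$. If $\Pi\ge k$, it uses at most one link per slot.

\begin{proposition}\label{prSched}
Let the observability schedule $\sigma_\O^*$ give an assignable network that satisfies (O), and let $s^*=s+|V_\R|-1-\delta^*$. Then Theorem \ref{thMain}(a) applies to $(\sigma_\R^*,\sigma_\O^*,s^*)$. For every controllability schedule $\sigma_\R$ of period $\Pi$, assignable or not, every feasible design for $(\sigma_\R,\sigma_\O^*,s)$ has the same signals $e$ and $u$ as some feasible design for $(\sigma_\R^*,\sigma_\O^*,s^*)$. If $\sigma_\O^*$ gives $\L=\A$, the same holds for every feasible design for any $(\sigma_\R,\sigma_\O,s)$ of period $\Pi$.
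\end{proposition}
\begin{proof}
A single path is assignable and has $w=0$, so (R) holds. Under any schedule, a path with $k'$ links has delay between $\lceil k'/\Pi\rceil$ and $k'$, and $k\le k'\le|V_\R|-1$. So the product $q$ of the given design lies in $\langle\{\delta^*,\dots,\delta^*+s^*\}\rangle$. It is realized under $\sigma_\R^*$ by $g=\lambda^{\delta^*}$ and $d=\lambda^{-\delta^*}q$. Keeping $h$ preserves \eqref{eqCong}, and the signals \eqref{eqSignals} depend only on $q$.

For the last claim, feasibility of the given design makes $Bq$ a unit of $\A$. Since $\L=\A$, the congruence in \eqref{eqCong} then has a solution under $\sigma_\O^*$.
\end{proof}

\section{Conclusions}

For assignable networks with one data rate per node, conditions (R) and (O) separate the families of co-design problems that reduce to convex quadratic programming from those that are NP-hard. For arbitrary topologies, feasibility is $\exists\mathbb R$-complete. Our hardness proofs use the output overshoot bound and plants of growing order. We have not classified individual networks that are not assignable, and we have not treated the model of \cite{SDD} with one data rate per link.

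\begin{thebibliography}{99}

\bibitem{AAM} M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. In \emph{Proc. STOC}, 2018. arXiv:1704.06969.

\bibitem{Alur} R. Alur, A. D'Innocenzo, K.H. Johansson, G.J. Pappas and G. Weiss. Compositional modeling and analysis of multi-hop control networks. \emph{IEEE Trans. Automatic Control}, 56(10), 2011.

\bibitem{BJO} M. Bodirsky, P. Jonsson and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. arXiv:1210.0420, 2012.

\bibitem{Demirel} B. Demirel, Z. Zou, P. Soldati and M. Johansson. Modular design of jointly optimal controllers and forwarding policies for wireless control. arXiv:1204.3100, 2012.

\bibitem{Serra} M.D. Di Benedetto, A. D'Innocenzo and E. Serra. Fault tolerant stabilizability of multi-hop control networks. arXiv:1103.4340, 2011.

\bibitem{Girolamo} G.D. Di Girolamo, A. D'Innocenzo and M.D. Di Benedetto. Co-design of controller and routing redundancy over a wireless network. arXiv:1508.05217, 2015.

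\bibitem{Kohn} K. Kohn, T. Merkh, G. Mont\'ufar and M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538, 2021.

\bibitem{KTK} M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. and Math. Phys.}, 20(5), 1980.

\bibitem{Lessard} L. Lessard and S. Lall. Convexity of decentralized controller synthesis. arXiv:1305.5859, 2013.

\bibitem{Liu} Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.

\bibitem{Matsui} T. Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optimization}, 9:113--119, 1996.

\bibitem{Ost} A.M. Ostrowski. \emph{Solution of Equations in Euclidean and Banach Spaces}. Academic Press, 1973.

\bibitem{PV} P.M. Pardalos and S.A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optimization}, 1:15--22, 1991.

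\bibitem{Park} P. Park, S. Coleri Ergen, C. Fischione, C. Lu and K.H. Johansson. Wireless network design for control systems: a survey. arXiv:1708.07353, 2017.

\bibitem{Lossy} F. Smarra, M.D. Di Benedetto and A. D'Innocenzo. A sub-optimal method for routing redundancy design over lossy networks. In \emph{Proc. IFAC World Congress}, 2017.

\bibitem{SDD} F. Smarra, A. D'Innocenzo and M.D. Di Benedetto. Optimal co-design of control, scheduling and routing in multi-hop control networks. arXiv:1208.5604, 2012.

\end{thebibliography}

\end{document}
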